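# Minimax Coordinate Estimation in the Barycentric Coding Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *barycentric coding model (BCM)*, a measure on $\mathbb R^d$ is a Wasserstein-2 barycenter of $p$ reference measures, and one seeks the weights. Werenski, Jiang, Tasissa, Aeron and Murphy (2022) showed that, for regular densities, the weights solve a quadratic program. Assuming smooth transport maps, they estimated the weights from $n$ samples with a mean squared error bound that is at best $n^{-1/(d+4)}$. We remove the regularity assumptions and find the optimal exponent. First, the quadratic program *characterizes the BCM under a support condition alone*. Second, the weights can be estimated with mean squared error $O(n^{-2/d})$ for $d\ge5$, for *arbitrary* measures on a ball with well-conditioned coordinates. Third, we prove *lower bounds* showing that the minimax risk is $n^{-2/\max(d,4)+o(1)}$ for all $d\ge3$ and $p\ge3$. For $d\ge4$ the upper and lower bounds differ only by logarithmic factors.

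## 1. Introduction

Barycentric coordinates summarize a probability measure by its position relative to a dictionary of measures. They are used for regression on histograms (Bonneel et al., 2016), classification (Werenski et al., 2022) and causal inference (Gunsilius et al., 2024).

Let $\mu_0,\dots,\mu_p$ be probability measures on $\mathbb R^d$ with finite second moments, and let $\Delta^p\subset\mathbb R^p$ be the probability simplex. A *barycenter* for $\lambda\in\Delta^p$ is a minimizer $\nu_\lambda$ of
$$F_\lambda(\nu)=\sum_{i=1}^p\lambda_iW_2^2(\nu,\mu_i).$$
One always exists (Agueh & Carlier, 2011). We call $\lambda$ a *coordinate vector* of $\mu_0$ if $\mu_0$ minimizes $F_\lambda$. The *analysis problem* is to find such a vector.

Werenski et al. (2022) introduced the matrix
$$A_{ij}=\int\langle T_i(x)-x,\;T_j(x)-x\rangle\,d\mu_0(x),\tag{1}$$
where $T_i$ is the optimal map from $\mu_0$ to $\mu_i$. Their main theorem identifies the coordinate vectors with the zeros of $\lambda^TA\lambda$ in $\Delta^p$. It assumes that all the measures have bounded densities, either bounded below on a common bounded convex domain, or positive and locally Hölder on $\mathbb R^d$. For compact supports and smooth bi-Lipschitz maps, they deduce an estimator satisfying
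$$\mathbb E|\hat\lambda-\lambda_*|^2\lesssim n^{-\frac{\alpha+1}{4(d'+\alpha+1)}}\sqrt{\log n},\qquad d'=2\lceil d/2\rceil,\tag{2}$$
where $\lambda_*$ is the true vector and $\alpha\le3$ measures smoothness.

**Main Contributions:**

1. Theorem 1 proves the quadratic characterization whenever the support of $\mu_0$ is convex and contains the other supports. No measure needs a density. A quantitative version covers finitely supported measures.

2. Theorem 2 drops the smoothness assumptions behind (2) and improves the rate to
$$r_n=\begin{cases}n^{-1/2},&d\le3,\\ n^{-1/2}\log(1+n),&d=4,\\ n^{-2/d},&d\ge5.\end{cases}$$
The exponent more than doubles in every dimension.

3. Theorem 3, our principal result, shows that no estimator improves this exponent when $d,p\ge3$.

### 1.1 Related Work

Gunsilius et al. (2024) extend the quadratic program to general measures through barycentric projections, without finite-sample rates. Later work treats modified models: entropic barycenters, which admit dimension-free rates (Mallery et al., 2025), linearized barycenters (Werenski et al., 2025), and sliced barycenters (Díaz Martín & Murphy, 2026). We know of no earlier minimax lower bound for the coordinates of an unregularized barycenter.

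Theorem 1 is an elementary sharpening of the criterion of Panaretos & Zemel (2020, Theorem 3.1.15), and uses the dual certificate of Agueh & Carlier (2011). The entropic and sliced papers give analogous full-support criteria, in settings where the potentials are differentiable.

Manole et al. (2024) prove the squared-error rate $n^{-2/d}$ for plug-in estimates of bi-Lipschitz transport maps, and smoother maps can be estimated faster (Hütter & Rigollet, 2021). In Theorem 2 the barycenter property replaces such assumptions. Its part (c) uses the empirical process argument of Chizat et al. (2020).

Niles-Weed & Rigollet (2022) obtain lower bounds for Wasserstein distances by comparing mixtures. We also compare mixtures, but every tuple in ours must satisfy the barycenter constraint exactly. Our construction for $d=3$ borrows the idea behind Whitney's (1935) function that is nonconstant on an arc of critical points.

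## 2. Convex Optimization Without Regularity

Fix a random vector $(X,Y_1,\dots,Y_p)$ in which each $(X,Y_i)$ is an optimal coupling of $\mu_0$ and $\mu_i$. Set $T_i(x)=\mathbb E[Y_i\mid X=x]$ and define $A$ by (1). For absolutely continuous $\mu_0$ this is the original matrix.

### 2.1 The Optimality Gap

The coordinate vectors are the zeros of
$$\Phi(\lambda)=F_\lambda(\mu_0)-\min_\nu F_\lambda(\nu).$$
As a supremum of linear functions, $\Phi$ is convex and lower semicontinuous.

**Proposition 1.** *For every $\lambda\in\Delta^p$ and every barycenter $\nu_\lambda$,*
$$\lambda^TA\lambda\le\Phi(\lambda)\le W_2^2(\mu_0,\nu_\lambda).$$

These are versions of the descent inequality of Álvarez-Esteban et al. (2016) and of the reverse variance inequality in nonnegative curvature (Ohta, 2012). Proofs of the propositions and theorems are in the Supplementary Material.

### 2.2 When the Quadratic Program Is Exact

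A zero of $\lambda^TA\lambda$ need not be a coordinate vector (Álvarez-Esteban et al., 2016). The next theorem shows that only gaps in the support of $\mu_0$ can cause this.

**Theorem 1.** *Let $\mu_0,\dots,\mu_p$ be supported in a closed convex set $\Omega$.*

*(a) If $\operatorname{supp}\mu_0=\Omega$, then the coordinate vectors of $\mu_0$ are exactly the zeros of $\lambda^TA\lambda$ in $\Delta^p$.*

*(b) Suppose $\Omega$ has finite diameter $D$, and let $0<r\le D$. If every closed ball of radius $r$ centered in $\Omega$ has $\mu_0$-mass at least $m>0$, then for all $\lambda\in\Delta^p$,*
$$\Phi(\lambda)\le D\Big(22r+12\sqrt{\lambda^TA\lambda/m}\Big).$$

We measure conditioning by
$$\kappa(A)=\min\Big\{v^TAv:\ \textstyle\sum_iv_i=0,\ |v|=1\Big\}.$$
If $\lambda_*$ is a coordinate vector, Proposition 1 gives $A\lambda_*=0$, and therefore
$$\Phi(\lambda)\ge\kappa(A)\,|\lambda-\lambda_*|^2.\tag{3}$$
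The condition $\kappa(A)>0$ then says that $0$ is a simple eigenvalue of $A$. This is also the identifiability assumption behind (2).

**Proposition 2.** *Let $\lambda_*$ be a coordinate vector, let $\hat A$ be any symmetric matrix, and let $\hat\lambda$ minimize $\lambda^T\hat A\lambda$ over $\Delta^p$. Then $\kappa(A)|\hat\lambda-\lambda_*|\le\|\hat A-A\|_F$.*

## 3. Finite Sample Analysis and Minimax Rates

We observe independent samples $X_1,\dots,X_n\sim\mu_0$ and $Y^i_1,\dots,Y^i_n\sim\mu_i$, with empirical measures $\hat\mu_0,\dots,\hat\mu_p$.

Let $B$ be the closed unit ball. For $\kappa>0$, let $\mathcal M_\kappa$ consist of all tuples of measures on $B$ such that $\mu_0$ has a coordinate vector $\lambda_*$ and $\kappa(A)\ge\kappa$ for some choice of optimal couplings. The support condition of Theorem 1 is not imposed. By (3), $\lambda_*$ is unique. The minimax risk is
$$R_n=\inf_{\check\lambda}\ \sup_{\mathcal M_\kappa}\ \mathbb E|\check\lambda-\lambda_*|^2,$$
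where the infimum is over all estimators.

### 3.1 The Matching and Gap Estimates

The first estimator is the unregularized case of Algorithm 2 of Werenski et al. (2022), which they tested numerically.

> **Algorithm 1 (Matching estimate).**
> 1. For each $i$, find a reordering $\hat Y^i_1,\dots,\hat Y^i_n$ of the $i$th sample minimizing $\sum_k|\hat Y^i_k-X_k|^2$.
> 2. Set $\hat A_{ij}=\frac1n\sum_k\langle\hat Y^i_k-X_k,\hat Y^j_k-X_k\rangle$.
> 3. Return a minimizer $\hat\lambda$ of $\lambda^T\hat A\lambda$ over $\Delta^p$.

The second estimator, $\tilde\lambda$, minimizes over $\Delta^p$ the gap $\hat\Phi$ of the empirical measures. This convex program is more expensive, because evaluating $\hat\Phi$ requires a discrete barycenter. Its guarantee is uniform up to the boundary of the simplex.

Let $w_n=\mathbb EW_2^2(\hat\mu_0,\hat\mu_0')$, where $\hat\mu_0'$ is an independent copy of $\hat\mu_0$. For measures on $B$ we have $w_n\le C_dr_n$ (Fournier & Guillin, 2015).

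**Theorem 2.** *Let $\lambda_*$ be a coordinate vector of $\mu_0$.*

*(a) Assuming only finite second moments,*
$$\mathbb E\big[(\hat\lambda-\lambda_*)^T\hat A(\hat\lambda-\lambda_*)\big]\le w_n.$$

*(b) On $\mathcal M_\kappa$, if every entry of $\lambda_*$ is at least $\eta>0$, then*
$$\kappa^2\,\mathbb E|\hat\lambda-\lambda_*|^2\le\mathbb E\|\hat A-A\|_F^2\le32p\Big(\frac{w_n}{\eta^2}+\frac pn\Big).$$

*(c) On all of $\mathcal M_\kappa$,*
$$\mathbb E|\tilde\lambda-\lambda_*|^2\le\frac{C_d}{\kappa}\Big(r_n+\sqrt{\frac{\log(p+1)}n}\Big).$$

### 3.2 Lower Bounds

**Theorem 3.** *Let $d\ge2$ and $p\ge3$. There are $\kappa_0,c>0$, depending only on $d$ and $p$, such that the following hold for $0<\kappa\le\kappa_0$ and all sufficiently large $n$.*

*(a) $R_n\ge c\,n^{-2/d}(\log n)^{-2}$.*

*(b) If $d\ge3$, then $R_n\ge c_\varepsilon n^{-1/2-\varepsilon}$ for each fixed $\varepsilon>0$, with $c_\varepsilon>0$. If $d=2$, then $R_n\ge c\,n^{-2/3}$.*

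*These bounds persist on the subclass in which all weights are at least $1/(2p)$, all measures have positive $C^\infty$ densities on $B$, and the maps are $C^\infty$ with $\frac12I\preceq\nabla T_i\preceq\frac32I$.*

The hard instances thus satisfy the hypotheses of Werenski et al. (2022), although the bounds on their densities and higher derivatives depend on $n$.

The idea behind (a) is to place the measures along many closed curves. Sliding two references forward by $\tau$, and the others backward, exactly offsets a change of order $\tau$ in the weights. The resulting displacement has nonzero circulation, so it is not an optimal transport. We cancel the circulation with fast oscillations, whose relative phase records the direction of sliding. A smooth random displacement then hides that phase from the samples.

**Corollary 1.** *For fixed $d,p\ge3$ and $0<\kappa\le\kappa_0$, we have $R_n=n^{-2/\max(d,4)+o(1)}$. For $d\ge5$,*
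$$n^{-2/d}(\log n)^{-2}\lesssim R_n\lesssim n^{-2/d}.$$

## 4. Applications

### 4.1 Estimating Inner Products

Werenski et al. (2022) ask whether the inner products (1) can be estimated from fewer samples than the maps. In the worst case over our class, the exponent is the same.

Indeed, Proposition 2 turns any estimator of $A$ into an estimator of $\lambda_*$. On the subclass of Theorem 3, with $d,p\ge3$, the minimax squared error for $A$ is therefore $n^{-2/\max(d,4)+o(1)}$, and Algorithm 1 attains it. The diagonal entries $W_2^2(\mu_0,\mu_i)$ can be estimated with squared error $O(r_n^2)$ (Chizat et al., 2020, Theorem 2). The difficulty lies in the off-diagonal entries.

### 4.2 Two Reference Measures

The condition $p\ge3$ is necessary. For $p=2$, a barycenter lies on a geodesic, so
$$\lambda_{*,2}-\lambda_{*,1}=\frac{W_2^2(\mu_0,\mu_1)-W_2^2(\mu_0,\mu_2)}{W_2^2(\mu_1,\mu_2)}.$$
The denominator is at least $\|T_1-T_2\|^2_{L^2(\mu_0)}\ge2\kappa$. Substituting empirical costs, with the denominator truncated below at $2\kappa$, gives squared error $O(r_n^2/\kappa^2)$.

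## 5. Conclusion

Neither the quadratic characterization of the BCM nor optimal estimation of its coordinates needs smoothness. With three or more references, the coordinates suffer an unavoidable curse of dimensionality.

**Future Work and Open Questions:** Our bounds leave a logarithmic gap for $d\ge4$ and a factor $n^{o(1)}$ for $d=3$. For $d=2$ we only place the exponent between $1/2$ and $2/3$. We do not determine the minimax rate for densities bounded above and below by fixed constants.

---

# Supplementary Material

## 1. Statements of the Cited Results

**T1 (Duality; Villani, 2003, Chapter 2).** Let $\mu,\nu$ have finite second moments. There is a proper lower semicontinuous convex $\varphi\in L^1(\mu)$, with $\varphi^*\in L^1(\nu)$, such that every optimal coupling satisfies $Y\in\partial\varphi(X)$ almost surely. Conversely, a coupling with this property for some such $\varphi$ is optimal. We call $\varphi$ a *potential*. If $\nu$ is supported in a compact convex set $\Omega$, replacing $\varphi$ by $\sup_{y\in\Omega}(\langle\cdot,y\rangle-\varphi^*(y))$ gives a finite potential with all subgradients in $\Omega$.

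**T2 (Empirical measures; Fournier & Guillin, 2015, Theorem 1; Chizat et al., 2020, proof of Theorem 2).** Let $\mathcal F$ be the class of convex 1-Lipschitz functions on $B$, and write $\|\xi\|_{\mathcal F}=\sup_{f\in\mathcal F}|\int f\,d\xi|$. For every probability measure $\mu$ on $B$, both $\mathbb EW_2^2(\hat\mu,\mu)$ and $\mathbb E\|\hat\mu-\mu\|_{\mathcal F}$ are at most $C_dr_n$.

**T3 (Whitney extension; Glaeser, 1958).** Suppose a function $\phi$ and a vector field $K$ on a closed subset of $\mathbb R^d$ satisfy
$$|K(x')-K(x)|\le\Lambda|x'-x|,\qquad|\phi(x')-\phi(x)-\langle K(x),x'-x\rangle|\le\Lambda|x'-x|^2.$$
Then $\phi$ has a $C^1$ extension to $\mathbb R^d$ whose gradient extends $K$ and is $C_d\Lambda$-Lipschitz.

**T4 (Gevrey functions; Rodino, 1993; Komatsu, 1979).** Fix $\gamma>1$. A smooth function is *Gevrey* of order $\gamma$ if, on each compact set, its derivatives of order $j$ are bounded by $C^{j+1}j!^\gamma$ for all $j$. This class contains cutoff functions and all real-analytic functions. It is closed under sums, products, derivatives and compositions. If $F(x,\zeta)$ is Gevrey and $\partial_\zeta F\ne0$, then the implicit solution $\zeta(x)$ of $F=0$ is Gevrey.

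**T5 (Snowflake curves; Assouad, 1983).** For each $\alpha\in(1/2,1)$ there is a curve $\Theta:[0,1]\to[0,1]^2$ with $c_\alpha|t-t'|^\alpha\le|\Theta(t)-\Theta(t')|\le C_\alpha|t-t'|^\alpha$.

## 2. Proofs of the Main Results

### 2.1 Proof of Proposition 1

With $\bar y=\sum_i\lambda_iy_i$, we have
$$\sum_i\lambda_i|x-y_i|^2=|x-\bar y|^2+\sum_i\lambda_i|\bar y-y_i|^2.\tag{4}$$
Take any square-integrable random vector $(X,Y_1,\dots,Y_p)$ with $Y_i\sim\mu_i$. The expectation of the last sum in (4) is at least $F_\lambda(\operatorname{Law}\bar Y)$. Hence
$$\mathbb E|X-\bar Y|^2\le\sum_i\lambda_i\mathbb E|X-Y_i|^2-\min F_\lambda.\tag{5}$$
For the vector defining $A$, Jensen's inequality gives $\lambda^TA\lambda\le\mathbb E|X-\bar Y|^2\le\Phi(\lambda)$.

Next, couple $Z\sim\nu_\lambda$ optimally to each $Y_i\sim\mu_i$. By (5), $Z=\bar Y$ almost surely. Coupling $X\sim\mu_0$ optimally to $Z$ and using (4) gives $F_\lambda(\mu_0)\le W_2^2(\mu_0,\nu_\lambda)+\min F_\lambda$. ∎

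We record two consequences of $Z=\bar Y$. First, barycenters are supported in any closed convex set that supports the references. Second, take the $Y_i$ conditionally independent given $Z$. Then $\sum_i\lambda_i^2\operatorname{Var}(Y_i\mid Z)=0$, so $Y_i$ is a function of $Z$ whenever $\lambda_i>0$.

### 2.2 Proof of Theorem 1

Omit the indices with $\lambda_i=0$. Let $\varphi_i$ be potentials from $\mu_0$ to $\mu_i$, and put $g=\sum_i\lambda_i\varphi_i-|\cdot|^2/2$. Fenchel's inequality gives
$$\sum_i\lambda_i|z-y_i|^2\ge-2g(z)+\sum_i\lambda_i\big(|y_i|^2-2\varphi_i^*(y_i)\big),$$
with equality if every $y_i\in\partial\varphi_i(z)$. Integrating against optimal couplings from $\nu_\lambda$, and then from $\mu_0$, yields
$$\Phi(\lambda)\le2\Big(\sup_\Omega g-\int g\,d\mu_0\Big).\tag{6}$$

Subdifferentials are closed and convex. Thus $T_i(x)\in\partial\varphi_i(x)$ for all $i$ and all $x$ in a set $S\subset\Omega$ of full $\mu_0$-measure. With $\bar T=\sum_i\lambda_iT_i$, this gives
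$$g(x')-g(x)\ge\langle\bar T(x)-x,x'-x\rangle-\tfrac12|x'-x|^2,\qquad x\in S.\tag{7}$$

*(a)* One direction is Proposition 1. Conversely, suppose $\lambda^TA\lambda=0$. We may assume $\bar T(x)=x$ on $S$. Since $S$ is dense in the convex set $\Omega$, any $x,x'\in S$ are joined by a chain in $S$ of $N$ steps, each of length at most $2|x'-x|/N$. Summing (7) gives $g(x')-g(x)\ge-2|x'-x|^2/N$.

Letting $N\to\infty$ and exchanging $x$ and $x'$ shows that $g$ is constant on $S$. By lower semicontinuity, $g$ is at most that constant on $\Omega$. Now (6) gives $\Phi(\lambda)=0$.

*(b)* Choose potentials with subgradients in $\Omega$, so that $g$ is $D$-Lipschitz on $\Omega$. Put $\delta=\sqrt{\lambda^TA\lambda/m}$. Each ball in the statement contains a point $z\in S$ with $|\bar T(z)-z|\le\delta$.

Divide a segment $[x,x']\subset\Omega$ into $\lceil D/r\rceil\le2D/r$ equal parts, and choose such a point within $r$ of each division point. Consecutive chosen points are within $3r$ of each other. Using (7) along the chain and the Lipschitz bound at its ends,
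$$g(x)-g(x')\le\frac{2D}r\Big(3r\delta+\frac92r^2\Big)+2Dr=D(6\delta+11r).$$
The claim follows from (6). ∎

### 2.3 Proof of Proposition 2

Put $v=\hat\lambda-\lambda_*$. Differentiating the objective from $\hat\lambda$ toward $\lambda_*$ gives
$$v^T\hat A\hat\lambda\le0.\tag{8}$$
Since $A\lambda_*=0$ and $|\hat\lambda|\le1$,
$$\kappa(A)|v|^2\le v^TA\hat\lambda\le v^T(A-\hat A)\hat\lambda\le|v|\,\|A-\hat A\|_F.\qquad∎$$

### 2.4 Proof of Theorem 2

Write $\lambda=\lambda_*$ and $\varepsilon_i=\mathbb EW_2^2(\hat\mu_0,\hat\mu_i)-W_2^2(\mu_0,\mu_i)$. We first show that
$$\sum_i\lambda_i\varepsilon_i\le w_n.\tag{9}$$
Draw $n$ copies $(X'_k,Y'_{1k},\dots,Y'_{pk})$ of the vector defining $A$, independently of each other and of the data. By Section 2.1 of this supplement, $X'_k=\sum_i\lambda_iY'_{ik}$. Let $\pi$ optimally match $(X_k)$ to $(X'_k)$. Each $(Y'_{ik})_k$ is an i.i.d. sample from $\mu_i$, independent of $(X_k)$. Therefore, by (4),
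$$\sum_i\lambda_i\mathbb EW_2^2(\hat\mu_0,\hat\mu_i)\le\mathbb E\,\frac1n\sum_{k,i}\lambda_i|X_k-Y'_{i\pi(k)}|^2=w_n+F_\lambda(\mu_0).$$
This is (9).

*(a)* Let $J$ be uniform on $\{1,\dots,n\}$ and independent of the data. Then $\hat Y_J^i\sim\mu_i$. Applying (5) to $(X_J,\hat Y^1_J,\dots,\hat Y^p_J)$ gives
$$\mathbb E\,\lambda^T\hat A\lambda\le\sum_i\lambda_i\varepsilon_i\le w_n.$$
With $v=\hat\lambda-\lambda$, (8) and $\hat A\succeq0$ give
$$\lambda^T\hat A\lambda=\hat\lambda^T\hat A\hat\lambda-2v^T\hat A\hat\lambda+v^T\hat Av\ge v^T\hat Av.$$

*(b)* All weights are positive, so each $T_j$ is an optimal map, and $\sum_j\lambda_jT_j(x)=x$ for $\mu_0$-almost every $x$. Put $\delta_i^2=\frac1n\sum_k|\hat Y^i_k-T_i(X_k)|^2$.

Apply (5) with $X=X_J$, $Y_i=\hat Y^i_J$, and $Y_j=T_j(X_J)$ for $j\ne i$. This gives $\lambda_i^2\,\mathbb E\delta_i^2\le\lambda_i\varepsilon_i$. By (9), $\sum_i\mathbb E\delta_i^2\le w_n/\eta^2$.

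Let $A'$ be the matrix (1) with the same maps, integrated against $\hat\mu_0$. Displacements have length at most $2$, so
$$|\hat A_{ij}-A'_{ij}|\le2(\delta_i+\delta_j),\qquad\mathbb E(A'_{ij}-A_{ij})^2\le16/n.$$
Squaring and summing proves the bound on $\hat A$. Proposition 2 gives the bound on $\hat\lambda$.

*(c)* Let $\mu,\mu',\nu$ be measures on $B$, and let $\varphi\in\mathcal F$ be a potential from $\mu$ to $\nu$. Fenchel's inequality gives
$$W_2^2(\mu',\nu)-W_2^2(\mu,\nu)\ge\int(|x|^2-2\varphi)\,d(\mu'-\mu)\ge-4\|\mu'-\mu\|_{\mathcal F}.$$
By symmetry, $W_2^2$ is 4-Lipschitz in each argument for $\|\cdot\|_{\mathcal F}$. All barycenters involved are supported in $B$, so
$$\sup_{\Delta^p}|\hat\Phi-\Phi|\le12\max_i\|\hat\mu_i-\mu_i\|_{\mathcal F}.$$
Changing one observation changes $\|\hat\mu_i-\mu_i\|_{\mathcal F}$ by at most $2/n$. By T2 and McDiarmid's inequality, the expected maximum is at most $C_dr_n+\sqrt{2\log(p+1)/n}$. Finally, (3) gives $\kappa|\tilde\lambda-\lambda|^2\le\Phi(\tilde\lambda)\le2\sup|\hat\Phi-\Phi|$. ∎

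### 2.5 Proof of Theorem 3

Let $\beta=2/m$, where $m\equiv3\pmod4$ is an integer. Unless stated otherwise, constants depend only on $d$ and $p$. We fix $\beta$ sufficiently small and then take $n$ large.

For a sequence $\tau=\tau_n\to0$ and $\sigma\in\{+1,-1\}$, put
$$\lambda^\sigma=\Big(\tfrac14+\sigma\tau,\ \tfrac14-\sigma\tau,\ \tfrac1{2(p-2)},\dots,\tfrac1{2(p-2)}\Big).$$
Let $\omega_0=0$, $\omega_1=\omega_2=1$, and $\omega_i=-1$ for $i\ge3$. Then $\sum_{i\ge1}\lambda_i^\sigma\omega_i=0$. Let $e$ be the first basis vector of $\mathbb R^d$.

#### Step 1: Barycenters carried by curves

Fix $L\ge60$ and a smooth embedding $\mathcal Z:(\mathbb R/L\mathbb Z)\times[0,1]^{d-1}\to\mathbb R^d$ such that $\mathcal Z(s,z)=(s,z)$ for $|s|\le6$, while the rest of its image avoids $(-6,6)\times(-1,2)^{d-1}$. One obtains it by thickening a large smooth closed plane curve that contains a segment. By compactness, $\mathcal Z$ is bi-Lipschitz.

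Let $w,w_3,\dots,w_p$ be $\beta$ times fixed smooth functions, chosen as follows.

- The function $w$ is odd, supported in $(-3,3)$, and equals $\beta s$ on $[-2,2]$.
- The functions $w_i$ are supported in $(3,4)$ and have integral zero. Their only linear relation is $\sum_{i\ge3}w_i=0$.

Set $q_i=-w+w_i$ for $i\ge3$, and
$$q_{1,2}(s)=\frac{w(s+2\tau)+w(s-2\tau)}2\mp\frac{w(s+2\tau)-w(s-2\tau)}{8\tau}.$$
Put $\tilde q_i(s)=q_i(s+\sigma\omega_i\tau)$. These functions have integral zero and $C^1$ norm at most $C\beta$. They are supported in $(-5,5)$ and are affine with slope $\omega_i\beta$ on $[-\frac32,\frac32]$. Since $\lambda_1^\sigma q_1(s)+\lambda_2^\sigma q_2(s)=\frac12w(s-2\sigma\tau)$, both signs satisfy
$$\sum_i\lambda_i^\sigma\tilde q_i=0.\tag{10}$$

We shall use curves $Z(s)=\mathcal Z(s,z(s))$, where $z(s)$ is constant on each interval $|s-jL|\le6$, $j\in\mathbb Z$. Along a curve, $q_i$ and $\tilde q_i$ are read periodically. Each curve also carries two smooth functions $g_+,g_-$, supported in $(0,1)$ and uniformly $o(1)$. Define
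$$\begin{aligned}
f(s)&=g_+(s+\tau),\qquad h(s)=g_-(s-\tau),\qquad g_0=\tfrac12(f+h),\\
\Psi_0(s)&=\tfrac12\big(Z(s+\tau)+Z(s-\tau)\big)+g_0(s)e,\\
E(s)&=\tfrac12\big(Z(s+\tau)-Z(s-\tau)\big)+\tfrac12(f-h)(s)e,\\
\Psi_i^\sigma(s)&=Z(s)+\big(q_i(s)+g_{\sigma\omega_i}(s)\big)e\qquad(i\ge1).
\end{aligned}$$
Direct substitution gives
$$\Psi_i^\sigma(s+\sigma\omega_i\tau)=\Psi_0(s)+\sigma\omega_iE(s)+\tilde q_i(s)e.\tag{11}$$

Choose one of the curves uniformly. Independently choose a parameter $S$ with a density, such that $S\bmod L$ converges in law to the uniform distribution. Let $\mu_0$ be the law of $\Psi_0(S)$, and let $\mu_i$ be the law of $\Psi_i^\sigma(S+\sigma\omega_i\tau)$.

Put $K=\sigma E-\beta g_0e$. In each construction we will verify the following condition.

> **(W)** There is $\phi:\mathbb R^d\to\mathbb R$ with $C\beta$-Lipschitz gradient such that $\nabla\phi(\Psi_0(s))=K(s)$ on every curve.

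Assume (W). Let $\eta$ be a fixed cutoff supported in $(-1,2)^{d-1}$ and equal to one near $[0,1]^{d-1}$. Using the nonperiodized $\tilde q_i$, set
$$u_i(x)=\eta(x_2,\dots,x_d)\int_{-\infty}^{x_1}\tilde q_i(s)\,ds+\omega_i\phi(x).$$
The gradient of the first term at $\Psi_0(s)$ is
$$\tilde q_i(s+g_0(s))\,e=\big(\tilde q_i(s)+\omega_i\beta g_0(s)\big)e.$$
Hence (10) and (11) give
$$\sum_i\lambda_i^\sigma u_i=0,\qquad\operatorname{Lip}(\nabla u_i)\le C\beta,\qquad\mu_i=(\mathrm{Id}+\nabla u_i)_\#\mu_0.\tag{12}$$
For small $\beta$, the functions $|x|^2/2+u_i$ are convex potentials with weighted sum $|x|^2/2$. By (6), $\lambda^\sigma$ is a coordinate vector of $\mu_0$.

It remains to check conditioning. As $\tau\to0$, the $q_i$ converge uniformly to $q^0_{1,2}=w\mp w'/2$ and $q_i^0=-w+w_i$. By (11), uniformly over unit vectors $v$,
$$v^TAv\to\frac1L\int\Big(\sum_iv_iq_i^0\Big)^2.$$
Suppose this integral vanishes and $\sum_iv_i=0$. Since $w$ and $w'$ are linearly independent, restriction to $(-3,3)$ gives $v_1=v_2=\sum_{i\ge3}v_i=0$. Restriction to $(3,4)$ shows that $v_3,\dots,v_p$ are equal, so $v=0$. Therefore $\kappa(A)\ge c\beta^2$ for large $n$.

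To verify (W), we will take $\phi(\Psi_0(s))$ to be a primitive of $\langle K,\Psi_0'\rangle$ and apply T3. One case is common to both constructions. Suppose
$$|Z'|\le C,\qquad|K'|+|\Psi_0'-Z'|\le C\beta.\tag{13}$$
For two points on one curve with $|s-s'|\le L/2$, we then have $|\Psi_0(s')-\Psi_0(s)|\ge c|s'-s|$. The Taylor remainder in T3 equals
$$\int_s^{s'}\langle K(r)-K(s),\Psi_0'(r)\rangle\,dr=O(\beta|s'-s|^2).$$
Both inequalities in T3 thus hold for such *near pairs*, with constant $C\beta$.

#### Step 2: Smoothing and reduction to testing

Suppose Step 1 provides a possibly random instance for each $\sigma$. Let $\mathbb P^\sigma$ be the law of all $(p+1)n$ observations, averaged over that instance. We claim that
$$\operatorname{TV}(\mathbb P^+,\mathbb P^-)\le\tfrac12\quad\Longrightarrow\quad R_n\ge\big(\tfrac12-o(1)\big)\tau^2,\tag{14}$$
even on the subclass in the theorem.

Fix $R$ such that the supports lie in the ball $B_{R/2}$. Normalize $\phi$ to vanish at a point of the support. Multiply all the $u_i$ by one cutoff, equal to one near $B_{R/2}$ and supported in $B_{3R/4}$. This preserves (12).

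Draw $x_1,\dots,x_{n^4}$ independently from the nonatomic measure $\mu_0$. Choose a deterministic $\delta\le1/n$ such that, for both signs, these points are $7\delta$-separated with probability $1-o(1)$.

Near each $x_j$, interpolate between $u_i$ and its first-order Taylor polynomial at $x_j$. Use a rescaled cutoff equal to one on $B(x_j,2\delta)$ and supported in $B(x_j,3\delta)$. Then convolve with a smooth probability density $\rho_\delta$ supported in $B(0,\delta)$, and call the result $\tilde u_i$.

These operations are linear, so $\sum_i\lambda_i^\sigma\tilde u_i=0$. The Taylor remainders are $O(\beta\delta^2)$ with gradients $O(\beta\delta)$, so $\|\nabla^2\tilde u_i\|\le C\beta\le\frac12$. Moreover, $\nabla\tilde u_i=\nabla u_i(x_j)$ on $B(x_j,\delta)$. Set
$$\tilde\mu_0=(1-n^{-2})\,n^{-4}\sum_j\rho_\delta(\cdot-x_j)+n^{-2}\operatorname{Unif}(B_R),\qquad\tilde\mu_i=(\mathrm{Id}+\nabla\tilde u_i)_\#\tilde\mu_0.$$
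The maps are smooth diffeomorphisms of $\mathbb R^d$ that equal the identity outside a compact subset of the interior of $B_R$. All the densities are therefore smooth and positive on $B_R$. By (6), $\lambda^\sigma$ is still a coordinate vector. By Chebyshev's inequality, the new matrix is $A+o(1)$ with probability $1-o(1)$.

With probability $1-o(1)$, no observation comes from the uniform component and no index $j$ is used twice. The new averaged data law is thus within $o(1)$, in total variation, of $\mathbb P^\sigma$ with independent $\rho_\delta$ noise added to each observation. The uniform component can be discarded for each instance separately, so no measurable choice of $\phi$ is needed.

Adding noise does not increase total variation, and conditioning on the good events changes it by $o(1)$. Since $|\lambda^+-\lambda^-|=2\sqrt2\,\tau$, every estimator errs by at least $\sqrt2\,\tau$ with probability at least $\frac14-o(1)$ under one of the signs. Rescaling by $1/R$ proves (14), with $\kappa_0=c\beta^2/R^2$.

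#### Step 3: One long curve, and the proof of (b)

If $d\ge3$, take $\alpha\in(1/2,1)$ and the curve $\Theta$ of T5, viewed in $[0,1]^{d-1}$. If $d=2$, take $\alpha=1$ and $\Theta(t)=t$. Constants in this step may depend on $\alpha$.

Let $N$ be large. Mollify $\Theta$ at a sufficiently small constant multiple of the scale $1/N$. The resulting curve $\Theta_N$ satisfies, on $[\frac18,\frac78]$,
$$|\Theta_N(t)-\Theta_N(t')|\ge c|t-t'|^\alpha\quad\text{whenever }|t-t'|\ge\tfrac1{4N}.$$
Fix a smooth function $\varsigma$ with $\varsigma=0$ on $[-6,6]$, $\varsigma(s+L)=\varsigma(s)+1$, and $|\varsigma(s)-s/L|\le\frac18$. Use the single curve given by
$$z(s)=\Theta_N(\varsigma(s)/N),\qquad s/(NL)\in[\tfrac15,\tfrac45].$$
Take $g_\pm=0$ and $\tau=c_0N^{-2\alpha}$. The derivatives $z',z''$ are $O(N^{-\alpha})$. Hence $K$, $K'$, $\Psi_0-Z$ and $\Psi_0'-Z'$ are all $O(\tau)$, and (13) holds for large $N$.

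Consider $x=\Psi_0(s)$ and $x'=\Psi_0(s')$ with $|s-s'|>L/2$. Then $|\varsigma(s)-\varsigma(s')|\ge|s-s'|/(2L)\ge\frac14$. Since $2\alpha\ge1$,
$$|x-x'|^2\ge c\big(|s-s'|/N\big)^{2\alpha}\ge cN^{-2\alpha}|s-s'|.$$
It follows that
$$|\phi(x)-\phi(x')|\le C\tau|s-s'|\le Cc_0|x-x'|^2,\qquad\sup|K|\le Cc_0|x-x'|.$$
For small $c_0$, these pairs satisfy T3 with constant $\beta$. So (W) holds, with a constant independent of $\alpha$.

Let $S/(NL)$ have a fixed density whose square root is smooth and supported in $[\frac14,\frac34]$. The laws of $S+\tau$ and $S-\tau$ are at Hellinger distance at most $C\tau/N$. Since $g_\pm=0$, the maps $\Psi_i^\sigma$ do not depend on $\sigma$. Therefore
$$\operatorname{TV}(\mathbb P^+,\mathbb P^-)\le C\sqrt n\,N^{-1-2\alpha}.$$
Take $N$ to be a large constant times $n^{1/(2+4\alpha)}$. By (14), $R_n\ge c\,n^{-2\alpha/(1+2\alpha)}$. Taking $\alpha=1$, or $\alpha$ close to $1/2$, proves (b).

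#### Step 4: Closed curves with zero circulation

For (a), put $\gamma=1+1/d$ and
$$\ell=\big\lceil(n/\log n)^{1/d}\big\rceil^{-1},\qquad M=64\pi\big\lceil M_0(\log n)^\gamma\big\rceil,\qquad\epsilon=\frac{\beta^2}M,\qquad\tau=\epsilon\ell.$$
The constant $M_0$ is chosen in Step 6. Note that $\tau\asymp n^{-1/d}/\log n$.

Use the closed curves $Z=\mathcal Z(\cdot,z)$ for $z\in\ell\mathbb Z^{d-1}\cap[0,1]^{d-1}$, with $S$ uniform on $\mathbb R/L\mathbb Z$. On each curve, divide the parameter interval $[0,1]$ into *cells* of length $\ell$.

Let $J=[\frac18,\frac14]$. Fix three Gevrey functions of order $\gamma$:

- $\chi$, supported in $(0,\frac12)$, with $\int\chi=0$ and $\chi=1$ near $J$;
- $\psi$, supported in $(\frac18,\frac5{32})$, with $\int\psi^2=1$;
- a probability density $\varrho$, supported in $(-\frac12,\frac12)$.

Define
$$P(u,t)=t\chi(u)+\sqrt{1-t^2}\,\chi(u-\tfrac12),\qquad Q(u,\vartheta)=\sum_{k=0}^3\psi\big(u-\tfrac k{32}\big)\cos\big(\vartheta+\tfrac{k\pi}2\big).$$
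Independently for each cell $[s_0,s_0+\ell]$, draw $t\sim\varrho$ and an independent uniform phase $\theta\in[0,2\pi)$. On that cell set $g_\pm(s_0+\ell u)=\ell G_\pm(u)$, where
$$G_\pm(u)=\beta P(u,t)+\frac aM\,Q\big(u,\ Mu+\theta\mp\tfrac\pi4\big).$$
We now choose the amplitude $a$, depending only on the curve, so that $\oint\langle K,\Psi_0'\rangle=0$.

For large $n$, shifts by $\epsilon$ keep each bump inside its designated interval. Since $M/32\in2\pi\mathbb Z$, the integrals of the four oscillating terms cancel. Thus $\int G_\pm=0$.

When $g_\pm=0$, the integral $\oint\langle E,\Psi_0'\rangle$ equals
$$\Gamma=\tau\oint|Z'|^2+O(\tau^2).$$
On a cell, the perturbations change the integrand from $\tau$ to $\big(\tau+\frac{f-h}2\big)\big(1+\frac{f'+h'}2\big)$. The functions $f,h$ have zero integral over the cell and vanish near its ends. The integral over the cell therefore changes by
$$\frac12\int fh'=\frac{\ell^2}2I,\qquad I=\int G_+(u+\epsilon)\,G_-'(u-\epsilon)\,du.$$
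The remaining part of $K$ contributes $-\beta\int g_0(1+g_0')=0$ on each cell.

In $I$, the cross terms between $P$ and $Q$ vanish because $P=t$ near $J$. In the product of the oscillating parts, the double-frequency terms cancel after summing over $k$. The phase difference is $2\beta^2-\pi/2$. We obtain exactly
$$I=\beta^2I_1-\frac{2a^2}MI_2,$$
where
$$\begin{aligned}
I_1&=\int\chi(u+\epsilon)\chi'(u-\epsilon)\,du=O(\epsilon),\\
I_2&=\cos(2\beta^2)\int\psi(u+\epsilon)\psi(u-\epsilon)\,du-\frac{\sin(2\beta^2)}M\int\psi(u+\epsilon)\psi'(u-\epsilon)\,du\in[\tfrac12,2].
\end{aligned}$$
Neither quantity depends on $t$ or $\theta$. Define $a>0$ by
$$a^2=\frac M{I_2}\Big(\frac\Gamma\ell+\frac{\beta^2I_1}2\Big)=\frac{\beta^2}{I_2}\Big(\oint|Z'|^2+O(\tau+\beta^2)\Big).$$
The right side is positive, and $a\le C\beta$. Each of the $1/\ell$ cells now contributes $-\ell\Gamma$. Hence $\oint\langle K,\Psi_0'\rangle=0$ for both signs and all values of the random variables.

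#### Step 5: Verification of (W)

By Step 4, $\phi(\Psi_0(s))=\int_0^s\langle K,\Psi_0'\rangle$ is periodic in $s$. The bounds $|g_\pm|\le C\beta\ell$ and $|g_\pm'|\le C\beta$ give (13), and also
$$|K|+|\Psi_0-Z|\le C\beta\ell.\tag{15}$$
Any two points on one closed curve form a near pair, so only different curves remain.

The perturbation of the integrand is $O(\beta\ell)$ and integrates to $-\sigma\ell\Gamma$ over each cell. Therefore, for $0\le s\le L$,
$$\phi(\Psi_0(s))=\sigma\tau\,\Xi(s,z)+O(\beta\ell^2),\qquad\Xi(s,z)=\int_0^s|Z'|^2-\min(s,1)\int_0^L|Z'|^2.$$
The function $\Xi$ vanishes at $s=0$ and $s=L$. It is thus a fixed Lipschitz function on $(\mathbb R/L\mathbb Z)\times[0,1]^{d-1}$.

Let $x,x'$ be points of different curves, with parameters $(s,z)$ and $(s',z')$. By (15), for small $\beta$,
$$|x-x'|\ge\tfrac12|\mathcal Z(s,z)-\mathcal Z(s',z')|\ge c\ell.$$
Since $\tau\le\beta\ell$, it follows that
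$$|\phi(x)-\phi(x')|\le C\tau|x-x'|+C\beta\ell^2\le C\beta|x-x'|^2,\qquad\sup|K|\le C\beta|x-x'|.$$
T3 now gives (W).

#### Step 6: The samples do not reveal the sign

From here on, constants may depend on $\beta$, but not on $M_0$.

Because $S$ is uniform, $\mu_i$ is also the law of $\Psi_i^\sigma(S)$. Condition on the curve of every observation and on its cell, if it has one. These labels are independent of $\sigma$ and of the cell variables. Observations outside the cells do not depend on $\sigma$ or on the cell variables, and different cells are conditionally independent. It suffices to sum the total variation distances over cells.

*The density within a cell.* Put $b_i=1+\omega_i\beta$. For $i\ge1$ let $P_i=P$ and $Q_i=Q$, and set
$$P_0(u,t)=\tfrac12\sum_\pm P(u\pm\epsilon,t),\qquad Q_0(u,\vartheta)=\tfrac12\sum_\pm Q\big(u\pm\epsilon,\ \vartheta\pm\beta^2\mp\tfrac\pi4\big).$$
An observation from $\mu_i$ in the cell is a deterministic affine function, the same for both signs, of
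$$y=b_iu+\beta P_i(u,t)+\frac aMQ_i\big(u,\ Mu+\theta-\sigma\omega_i\tfrac\pi4\big),\qquad u\sim\operatorname{Unif}[0,1].$$
Since $Q_i(\cdot,\vartheta)$ is supported in $J$ and $P_i=t$ on $J$, this map factors as
$$x=u+\frac a{Mb_i}Q_i\big(u,\ Mu+\theta-\sigma\omega_i\tfrac\pi4\big),\qquad y=b_ix+\beta P_i(x,t).$$
For small $\beta$, both factors are increasing diffeomorphisms, and the first preserves $J$. Define $U_i(y,t)$ and $\zeta_i(x,\vartheta)$ by
$$b_iU_i+\beta P_i(U_i,t)=y,\qquad b_i\zeta_i+aQ_i(x+\zeta_i/M,\ \vartheta+\zeta_i)=0.$$
In each equation the derivative in the unknown is at least $1/2$, so the solution is unique. The inverse of the first factor is
$$u=x+M^{-1}\zeta_i\big(x,\ Mx+\theta-\sigma\omega_i\tfrac\pi4\big),$$
and $\zeta_i=0$ for $x\notin J$. The density of $y$ on $[0,b_i]$ is therefore
$$D_i\Big(y,\ t,\ \frac{M(y-\beta t)}{b_i}+\theta-\sigma\omega_i\frac\pi4\Big),\tag{16}$$
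where
$$D_i(y,t,\vartheta)=\partial_yU_i(y,t)+\frac1{b_i}\big(M^{-1}\partial_x\zeta_i+\partial_\vartheta\zeta_i\big)\Big(\frac{y-\beta t}{b_i},\vartheta\Big).$$
The function $D_i$ is $2\pi$-periodic in $\vartheta$ and does not depend on $\sigma$.

Treat $a$ and $1/M$ as additional variables in a compact set that includes $1/M=0$. By T4, $D_i$ is jointly Gevrey in all its variables. For functions of $t$, define
$$\|F\|_*=\sum_{j\ge0}\frac{\rho^j}{j!^\gamma}\sup_{|t|\le1/2}|F^{(j)}(t)|.$$
For a small fixed $\rho>0$, we get $\|\varrho\|_*\le C$ and $\|D_i(y,\cdot,\vartheta)\|_*\le C$, uniformly in $y,\vartheta,a,M$. Leibniz's rule shows that this norm is submultiplicative. If $F$ is supported in $(-\frac12,\frac12)$, repeated integration by parts gives
$$\Big|\int F(t)\,\mathrm e^{\mathrm i\xi t}dt\Big|\le\|F\|_*\inf_j\frac{j!^\gamma}{(\rho|\xi|)^j}\le C\|F\|_*\exp(-c|\xi|^{1/\gamma}).\tag{17}$$

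*Averaging the phases.* The variable $\theta'=\theta-M\beta t\pmod{2\pi}$ is uniform and independent of $t$. Put $\Lambda=2\beta M/(m^2-4)$. Since $\beta=2/m$, the phase in (16) equals
$$\frac{My}{b_i}+\theta'+\omega_i\Big[(m-2\omega_i)\Lambda t-\sigma\frac\pi4\Big].$$
Now $m\pm2\equiv1\pmod4$. Adding $\pi/2$ to $\Lambda t$ therefore turns the phase for $\sigma=+1$ into the phase for $\sigma=-1$, simultaneously for every $i$.

Suppose the cell contains $k$ observations, drawn from $\mu_{i_1},\dots,\mu_{i_k}$. Fix $y_1,\dots,y_k$ and set
$$H(t,\xi)=\frac{\varrho(t)}{2\pi}\int_0^{2\pi}\prod_{j=1}^kD_{i_j}\Big(y_j,\ t,\ \frac{My_j}{b_{i_j}}+\theta'+\omega_{i_j}\Big[(m-2\omega_{i_j})\xi-\frac\pi4\Big]\Big)d\theta'.$$
The joint densities under the two signs are
$$\int H(t,\Lambda t)\,dt\qquad\text{and}\qquad\int H\big(t,\Lambda t+\tfrac\pi2\big)\,dt.$$
The function $H$ is smooth and $2\pi$-periodic in $\xi$. Its Fourier coefficients $H_l(t)$ are supported in $(-\frac12,\frac12)$ and satisfy $\|H_l\|_*\le C^{k+1}$. The term $l=0$ is common to both densities. By (17), their difference is at most
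$$C^{k+1}\sum_{l\ne0}\exp\big(-c|l\Lambda|^{1/\gamma}\big)\le C^{k+1}\exp(-cM^{1/\gamma}),$$
after adjusting constants. The variables $y_j$ range over a set of volume at most $2^k$, so the total variation distance for the cell obeys a bound of the same form.

*Summing over cells.* There are $O(n)$ cells. Each observation belongs to a given cell with probability at most $\ell^d\le(\log n)/n$. Hence
$$\mathbb E\,C^k\le\exp\big((C-1)(p+1)\log n\big),$$
and consequently
$$\operatorname{TV}(\mathbb P^+,\mathbb P^-)\le n^{C}\exp\big(-cM_0^{1/\gamma}\log n\big).$$
For a sufficiently large constant $M_0$, this tends to zero. By (14),
$$R_n\ge\big(\tfrac12-o(1)\big)\tau^2\ge c\,n^{-2/d}(\log n)^{-2},$$
which proves (a). ∎
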